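# Learning Degree Distribution and Leaf Nodes from SIR Epidemic Cascades: A Trichotomy for Bounded In-Degree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many SIR cascades with independent random seeds are needed to estimate the in-degree distribution of a directed network on $n$ nodes. Li, Shen and Chen announced that this task, and the detection of leaves, take fewer cascades than learning the graph. We determine how large the saving can be. Fix the seeding probability, the range of the unknown edge probabilities, and an in-degree bound $d\ge2$. Let $D$ bound the out-degrees, and let $\kappa$ be the ratio of the largest to the smallest allowed edge weight. For small fixed accuracy, the sample complexity is $O(1)$ if $\kappa<d/(d-1)$. It is $\Theta(\log n)$, the order needed for the whole graph, if $d\ge4$ and $\kappa\ge d/(d-2)$. In all other cases it is $\Theta(\log 2D)$. For $\kappa\ge2$, counting leaves (nodes with one parent) to within $\epsilon n$ takes $\Theta(\log(D/\epsilon))$ cascades for small $\epsilon\ge1/n$, whereas locating them with $o(n)$ errors has a sharp threshold at an explicit multiple of $\log n$.**

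***Index Terms*—epidemic cascades, degree distribution, leaf detection, minimax lower bounds**

## I. Introduction

The times at which nodes are infected carry information about the network on which an infection spreads. When in-degrees are bounded, recovering that network takes order $\log n$ cascades [2]. Often only a summary is wanted, such as the number of edges or the degree distribution, and one may hope that fewer cascades suffice.

Li, Shen and Chen [1] estimate the parents of a node by a minimal hitting set of the sets of nodes infected one step before it. Their abstract also announces a lower sample complexity for learning the degree distribution and for detecting leaves. However, the body of their paper treats neither task. The usual lower bounds do not settle the matter either: they count possible graphs, and a degree distribution has very few possible values.

In this paper we determine the cost of both tasks over all estimators. An edge of probability $p$ has *weight* $-\log(1-p_{init}p)$, and $\kappa$ is the ratio of the extreme allowed weights. We hold $p_{init},p_{min},p_{max}$ and the in-degree bound $d\ge2$ fixed, and allow any out-degree bound $D\le n$. Counts are estimated to within $\epsilon n$, where $1/n\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. Our results are as follows.

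(1) The sample complexity of the degree distribution has three regimes (Theorem 3).

| Parameters | Number of cascades |
|---|---|
| $\kappa<\frac d{d-1}$ | $O(\log(1/\epsilon))$ |
| $\kappa\ge\frac d{d-1}$, and either $d\le3$ or $\kappa<\frac d{d-2}$ | $\Theta(\log(D/\epsilon))$ |
| $d\ge4$ and $\kappa\ge\frac d{d-2}$ | $\Theta(\log n)$ |

For example, suppose that $p_{max}\ge2p_{min}$ and that $D$ and $\epsilon$ are fixed. A constant number of cascades suffices when $d=3$. When $d=4$, no estimator saves more than a constant factor over learning the graph.

(2) At small fixed accuracy, the same three orders are the only possibilities for the node average of any continuous function of a node's incoming weights (Theorem 4).

(3) The number of edges, the number of leaves, and the edit distance to any graph chosen in advance can each be estimated from $O(\log(D/\epsilon))$ cascades (Corollary 1).

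(4) For $\kappa\ge2$, locating the leaves with $o(n)$ errors has a sharp threshold at $(\log n)/I_*$, for an explicit constant $I_*$. Learning the graph to edit distance $o(n)$ costs asymptotically at least twice as much (Theorem 5).

Section II gives the model. Section III presents the basic estimator, and Section IV proves the lower bounds. Sections V and VI apply them to the degree distribution and to leaves. Section VII compares the results with [1], Section VIII reviews related work, and Section IX concludes.

## II. Preliminaries

### A. System Model

We use the model of [1], [2]. Table I collects the notation.

*1) Epidemic Model:* The network $G=(V,E)$ is a directed graph without loops or parallel edges. Cycles are allowed. Node $j$ has parental set $\mathcal V_j$ and *degree* $d_j=|\mathcal V_j|$. We call $j$ a *leaf* if $d_j=1$.

In each cascade, every node $i$ has a seed indicator $X_i\sim\mathrm{Bernoulli}(a)$, where $a=p_{init}\in(0,1)$. Every edge has a coin $B_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, where $0<p_{min}\le p_{ij}\le p_{max}\le1$. All these variables are independent. Seeds are infected at time $0$. A node infected at time $t$ infects, at time $t+1$, each susceptible child whose coin is $1$, and then recovers.

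TABLE I: Notations

| Symbol | Meaning |
|---|---|
| $\mathcal G_{n,d,D}$ | networks on $n$ nodes with in-degrees $\le d$ and out-degrees $\le D$ |
| $A_{ij}$ | indicator of the edge $(i,j)$ |
| $w_{ij}$ | weight $-\log(1-ap_{ij})$, and $0$ for a non-edge |
| $w_-,w_+,\kappa$ | weights of $p_{min}$ and $p_{max}$, and the ratio $w_+/w_-$ |
| $\lambda_j$ | load $\sum_iw_{ij}$ of node $j$ |
| $n_k$ | number of nodes of degree $k$ |

By convexity, $\kappa\ge p_{max}/p_{min}$. The parameters $a,p_{min},p_{max}$ and $d\ge2$ are fixed and known, while the edges and their probabilities are unknown. Positive constants $c,C$ depend only on the fixed parameters and may change between lines. Throughout, $n$ is large, $1\le D\le n$, and logarithms are natural.

*2) Observation Model:* We observe all infection times $t_j\in\{0,1,\dots,\infty\}$ in independent cascades. The indicator of $t_j=1$ is

$$Y_j=(1-X_j)\Big(1-\prod_{i\in\mathcal V_j}(1-X_iB_{ij})\Big).\tag{1}$$

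Hence, for $i\ne j$,

$$\mathbb P(t_j=1)=(1-a)(1-e^{-\lambda_j}),\qquad \mathbb P(t_i\ne0,\,t_j=1)=(1-a)^2(1-e^{-(\lambda_j-w_{ij})}).$$

Given $M$ cascades, we truncate the empirical frequencies to their possible ranges and invert these formulas. This gives estimates $\hat\lambda_j,\hat w_{ij}$, which we keep in $[0,dw_+]$. The inverse maps are Lipschitz on these ranges, so Hoeffding's inequality gives

$$\mathbb P(|\hat\lambda_j-\lambda_j|>\delta)+\mathbb P(|\hat w_{ij}-w_{ij}|>\delta)\le Ce^{-c\delta^2M}.\tag{2}$$

### B. Estimation of Graph Statistics

**Definition 1.** For a scalar or vector statistic $F$, the sample complexity $m^*(F,\epsilon)$ is the least number of cascades for which some, possibly randomized, estimator satisfies
$$\mathbb P\big(\|\hat F-F(G)\|_1>\epsilon n\big)\le1/3\quad\text{for all }G\in\mathcal G_{n,d,D}.$$

The degree distribution is the statistic $\mathbf n=(n_0,\dots,n_d)$.

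The *profile* $\mathbf w_j$ of node $j$ lists its incoming weights, padded with zeros. It lies in the compact set $\mathcal W=(\{0\}\cup[w_-,w_+])^d$. The load $\lambda(\mathbf w)$ of a profile is the sum of its entries. For a continuous symmetric $f:\mathcal W\to\mathbb R$, put $F_f(G)=\sum_jf(\mathbf w_j)$. Since $0$ is isolated from $[w_-,w_+]$, each $n_k$ has this form, as does $|E|$.

## III. Sign Test based Estimator

In this section, we estimate linear functions of the adjacency matrix. With few cascades, our test accepts order $n^2$ false edges. Its errors are pairwise independent with few exceptions, so their total can be predicted and subtracted.

Group $2M$ cascades into $M$ pairs. In one pair, let $\xi_i=X_i-X_i'$ and $\zeta_j=Y_j-Y_j'$. For $i\ne j$, set $s_{ij}=\xi_i\zeta_j$ if this product is nonzero. Otherwise let $s_{ij}$ be a fresh fair sign. Define

$$\rho=2a(1-a)^2p_{min}(1-ap_{max})^{d-1}.$$

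Let $\hat A_{ij}$ indicate that the average of $s_{ij}$ over the $M$ pairs is at least $\rho/2$. Let $\theta$ be the probability that the average of $M$ fair signs is at least $\rho/2$, and put $U_{ij}=\hat A_{ij}-\theta$.

**Theorem 1.** *For every $G\in\mathcal G_{n,d,D}$ and all fixed coefficients $\phi_{ij}\in[-1,1]$,*

$$\mathbb E\Big|\sum_{i\ne j}\phi_{ij}(U_{ij}-A_{ij})\Big|\le Cn\sqrt D\,e^{-cM}.\tag{3}$$

*Moreover, $\hat A=A$ with probability at least $1-n^2e^{-\rho^2M/8}$.*

*Proof.* (i) *Bias.* We have $\mathbb Es_{ij}=2\operatorname{Cov}(X_i,Y_j)$. By (1), this is zero for a non-edge. For an edge it equals

$$2a(1-a)^2p_{ij}\prod_{k\in\mathcal V_j\setminus\{i\}}(1-ap_{kj})\ge\rho.$$

Hoeffding's inequality gives $\mathbb P(\hat A_{ij}\ne A_{ij})\le\beta:=e^{-\rho^2M/8}$ and $\theta\le\beta$. This proves the last claim and shows that $\operatorname{Var}U_{ij}\le\beta$.

On a non-edge the signs are exactly fair, so $\mathbb EU_{ij}=0$. On an edge the bias is at most $2\beta$. The sum in (3) therefore has mean at most $2\beta dn$ in absolute value.

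(ii) *Variance.* Assign to each node its seed indicators and the coins of its incoming edges. Then $\xi_i$ depends only on the randomness at $\{i\}$, and $\zeta_j$ only on that at $\bar{\mathcal V}_j=\mathcal V_j\cup\{j\}$. Both have mean zero. For $(i,j)\ne(i',j')$,

$$\mathbb E\,s_{ij}s_{i'j'}=\mathbb E\,\xi_i\zeta_j\xi_{i'}\zeta_{j'}.$$

Suppose that one of the four sets $\{i\},\bar{\mathcal V}_j,\{i'\},\bar{\mathcal V}_{j'}$ is disjoint from the other three. Then this expectation vanishes, and so does one of $\mathbb Es_{ij}$ and $\mathbb Es_{i'j'}$. Uncorrelated two-valued variables are independent. Since the $M$ pairs of cascades are independent, $U_{ij}$ and $U_{i'j'}$ are independent as well.

We count the remaining quadruples, which include those with $(i,j)=(i',j')$.

- If $i\ne i'$, both must lie in $\bar{\mathcal V}_j\cup\bar{\mathcal V}_{j'}$. This leaves at most $4(d+1)^2n^2$ quadruples.
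- If $i=i'$, then $\bar{\mathcal V}_j$ must meet $\bar{\mathcal V}_{j'}$, since otherwise one of the two would also miss $i$. Each node lies in at most $D+1$ such sets, which leaves at most $(d+1)(D+1)n^2$ quadruples.

Every covariance is at most $\beta$ in absolute value. The variance of the sum is thus at most $Cn^2D\beta$, and (3) follows. ∎

The theorem also applies, by conditioning, when $\phi$ is computed from a separate batch of cascades.

**Corollary 1.** *For $\epsilon\le1/2$, each of the following has sample complexity $O(\log(D/\epsilon))$: the number of edges, the edit distance $|E\,\triangle\,E_0|$ to a given edge set $E_0$, and the number of leaves.*

*Proof.* By Markov's inequality, it suffices to achieve the expected error in (3). For $|E|$, take $\phi=1$. For the edit distance, use

$$|E\,\triangle\,E_0|=|E_0|+\sum_{i\ne j}\big(1-2\cdot\mathbf 1[(i,j)\in E_0]\big)A_{ij}.$$

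For leaves, take $M$ further cascades. Say that $i$ *hits* $j$ if $t_i=0$ in every one of them in which $t_j=1$. In the language of [1], $\{i\}$ is a hitting set for the time-one infections of $j$. Let $\phi_{ij}$ indicate this event.

The parent of a leaf always hits it. If $j$ has a parent other than $i$, then

$$\mathbb P(i\text{ hits }j)\le\big(1-a(1-a)^2p_{min}\big)^M,\tag{4}$$

because that other parent may be a seed and transmit while neither $i$ nor $j$ is a seed. Hence $\mathbb E|\sum\phi_{ij}A_{ij}-n_1|\le dne^{-cM}$, and $\sum\phi_{ij}U_{ij}$ is the required estimator. ∎

## IV. Lower Bounds

In this section, we construct random networks with different statistics and nearly the same cascades. We assume that $p:=p_{min}<1$, which holds whenever $\kappa>1$.

### A. The Hard Ensemble

**Definition 2.** Probability laws $\mu,\mu'$ on $\mathcal W$ are *1-matched* if they give the same law to $\lambda(\mathbf w)$. They are *2-matched* if they give the same law to $(w_\iota,\lambda(\mathbf w))$, where $\iota$ is an independent uniform index in $\{1,\dots,d\}$.

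Put $h=\lfloor D^{1/3}\rfloor$, $L=\lfloor n/24\rfloor$ and $L'=\lfloor n/(4(h+1))\rfloor$. Given $\mu$ and $N\le n/(4(d+1))$, form the disjoint union of:

- $N$ *stars*, each with one child and $d$ sources, with profiles drawn independently from $\mu$ (weight zero means no edge);
- $3L$ *single edges* of probability $p$, each from a source to a child;
- $L'$ *hubs*, each a source with $h$ children and edges of probability $p$.

The remaining nodes are isolated and can be ignored. Permute the source labels uniformly at random, and do the same independently for the child labels. The result lies in $\mathcal G_{n,d,D}$. Let $\mathbb P_\mu$ be the law of $m\ge1$ cascades, all run on one network drawn in this way.

**Theorem 2.** *The total variation distance between $\mathbb P_\mu$ and $\mathbb P_{\mu'}$ is at most*

- *$C^m(N/n)D^{-1/6}$ if $\mu,\mu'$ are 1-matched;*
- *$C^mn^{-1/2}$ if $\mu,\mu'$ are 2-matched.*

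We first reduce the observations to a histogram. The *type* $x\in\{0,1\}^m$ of a source lists its seed indicators. The type $y\in\{0,1\}^m$ of a child records, for each cascade, whether some parent is a seed with a successful coin.

Sources have no parents and children have no children. All infection times are therefore determined by the types and the children's own seed indicators, which are independent of everything else. Given the numbers of sources and children of each type, the assignment of types to labels is uniform. So it suffices to compare the laws of these counts.

We encode such laws by probability generating polynomials (pgfs), with a variable $\sigma_x$ for each source type and $\tau_y$ for each child type. The counts of the zero types are determined by the others, so we set $\sigma_0=\tau_0=1$. Write

$$S_x=\sigma_x-1,\qquad T_y=\tau_y-1.$$

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative, pgfs have norm one, and total variation distance is half the distance in this norm.

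### B. Smoothing by Single Edges and Hubs

**Lemma 1.** *Let $P,Q,R$ be pgfs with $R\ge r(P+Q)$ coefficientwise, where $r>0$. For every integer $k\ge1$,*
$$\|(P-Q)R^k\|\le\sqrt{2/(rk)}.$$

*Proof.* Write $R=2r\frac{P+Q}2+(1-2r)R_0$ with $R_0$ a pgf, and let $\nu\sim\mathrm{Bin}(k,2r)$. Expanding $R^k$ bounds the norm by

$$\mathbb E\Big\|(P-Q)\Big(\frac{P+Q}2\Big)^{\nu}\Big\|\le\mathbb E\,2^{-\nu}\sum_l\Big|\binom\nu l-\binom\nu{l-1}\Big|=2\,\mathbb E\,2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le2\,\mathbb E(\nu+1)^{-1/2}.$$

Now apply Jensen's inequality and $\mathbb E(\nu+1)^{-1}\le1/(2rk)$. ∎

From now on, $R$ is the pgf of one single edge, and $\pi=\min\{1-a,\,ap,\,a(1-p)\}$. Every monomial $\sigma_x$ (including $\sigma_0=1$) and every monomial $\sigma_{\mathbf 1}\tau_y$ has coefficient at least $\pi^m$ in $R$. For $x,y\ne0$, apply Lemma 1 to the pairs $(\sigma_x,1)$ and $(\sigma_{\mathbf 1}\tau_y,\sigma_{\mathbf 1})$. Multiplying by a monomial preserves the norm, and $S_0=T_0=0$. So for all $x,y$,

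$$\|S_xR^L\|,\ \|T_yR^L\|\le\gamma:=\sqrt{2/(\pi^mL)}\le C^m/\sqrt n.\tag{5}$$

Hubs make the counts of child types fluctuate more, which improves the second bound. Let $\Gamma$ be the pgf of one hub with its children, and put $W=R^{2L}\Gamma^{L'}$.

**Lemma 2.** *For every $y$, $\ \|T_yW\|\le C^m/\sqrt{nh}$.*

*Proof.* The conditional law of a child's type given its hub's type is the matrix

$$K=\begin{pmatrix}1&0\\1-p&p\end{pmatrix}^{\otimes m}.$$

Put $\Lambda_x=\sum_yK(x,y)T_y$. Then $1+\Lambda_x$ is a pgf, $\Lambda_0=0$, and $\|\Lambda_xR^L\|\le\gamma$ by (5). The polynomial $\Gamma$ is a mixture of the pgfs $\sigma_x(1+\Lambda_x)^h$, each with weight at least $\pi^m$. The one with $x=0$ equals $1$.

For $x\ne0$, we use the identity

$$h\Lambda_x=\big[\sigma_x(1+\Lambda_x)^h-1\big]-S_x(1+\Lambda_x)^h-\Lambda_x^2\sum_{k=0}^{h-2}(h-1-k)(1+\Lambda_x)^k.$$

Multiply it by $W$. Bound the first term by Lemma 1 applied to $\Gamma$, and the other two by (5). This gives

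$$h\|\Lambda_xW\|\le\sqrt{2/(\pi^mL')}+\gamma+h^2\gamma^2\le C^m\sqrt{h/n},$$

where we used $L'\ge cn/h$ and $h^3\le n$. Finally, $T_y=\sum_xK^{-1}(y,x)\Lambda_x$, and each row of $K^{-1}$ has absolute sum at most $(2/p)^m$. ∎

### C. Necessary Conditions

*Proof of Theorem 2.* A star with child type $y$ and source types $x_1,\dots,x_d$ has pgf

$$P_\mu=\mathbb E\Big[(1+T_y)\prod_{k=1}^d(1+S_{x_k})\Big].\tag{6}$$

The whole histogram has pgf $P_\mu^NR^LW$. Replacing the stars one at a time gives

$$\|(P_\mu^N-P_{\mu'}^N)R^LW\|\le N\|(P_\mu-P_{\mu'})R^LW\|.\tag{7}$$

Expand (6) into $2^{d+1}$ terms. The terms without $T_y$ do not depend on $\mu$. The term $\mathbb ET_y$ depends only on the law of the load, because given the profile the entries of $y$ are independent $\mathrm{Bernoulli}(1-e^{-\lambda})$ variables.

For 1-matched laws these terms cancel in (7). Every other term is an average of products containing some $T_yS_{x_k}$. Pair $T_y$ with $W$ and $S_{x_k}$ with $R^L$, and bound each further factor by $2$. By (5) and Lemma 2, (7) is at most $NC^m/(n\sqrt h)$. This proves the first claim.

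Given the profile, the joint law of $(x_k,y)$ in one cascade is fixed by

$$\mathbb P(x_k=0)=1-a,\qquad\mathbb P(y=0)=e^{-\lambda},\qquad\mathbb P(x_k=0,\,y=0)=(1-a)e^{-(\lambda-w_k)}.$$

Thus $\sum_k\mathbb E[T_yS_{x_k}]$ depends only on the law of $(w_\iota,\lambda)$, and it also cancels for 2-matched laws. Every remaining product has at least three factors. Since $R^LW$ contains $R^{3L}$, (5) bounds (7) by $CN\gamma^3\le C^mn^{-1/2}$. ∎

**Corollary 2.** *Let $f$ be continuous and symmetric. There are $c_f,\epsilon_f>0$ such that the following hold for $1/n\le\epsilon\le\epsilon_f$.*

*(a) If $f$ is not a function of the load, then $m^*(F_f,\epsilon)\ge c_f\log(D/\epsilon)$.*

*(b) If $f$ has different means under two 2-matched laws, then $m^*(F_f,\epsilon)\ge c_f\log n$.*

*Proof.* (a) Take point masses at two profiles of equal load on which $f$ differs by $\delta>0$. Let $N=\lceil3\epsilon n/\delta\rceil\le(1+3/\delta)\epsilon n$, which is admissible when $\epsilon_f$ is small. The two values of $F_f$ differ by more than $2\epsilon n$.

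A successful estimator then gives a test with both error probabilities at most $1/3$. So $m\ge1$ and the total variation distance is at least $1/3$. Theorem 2 gives $C^m(1+3/\delta)\epsilon D^{-1/6}\ge1/3$, which implies the claim for small $\epsilon_f$.

(b) Let the means differ by $\delta>0$, and take $N=\lfloor n/(4(d+1))\rfloor$. By the law of large numbers, $F_f$ concentrates to within $o(n)$ around two values that are $N\delta$ apart. For $\epsilon\le\delta/(10(d+1))$, a successful estimator forces total variation distance at least $1/3-o(1)$. Hence $C^m\ge\sqrt n/4$. ∎

## V. Degree Distribution Estimator

In this section, we combine the bounds of Sections III and IV.

### A. The Three Regimes

**Theorem 3.** *There is $\epsilon_0>0$ such that, uniformly in $1\le D\le n$ and $1/n\le\epsilon\le\epsilon_0$:*

*(i) If $\kappa<d/(d-1)$, then $m^*(\mathbf n,\epsilon)=O(\log(1/\epsilon))$.*

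*(ii) If $\kappa\ge d/(d-1)$, and either $d\le3$ or $\kappa<d/(d-2)$, then $m^*(\mathbf n,\epsilon)=\Theta(\log(D/\epsilon))$.*

*(iii) If $d\ge4$ and $\kappa\ge d/(d-2)$, then $m^*(\mathbf n,\epsilon)=\Theta(\log n)$.*

*Proof.* A node of degree $k$ has its load in $J_k=[kw_-,kw_+]$.

(i) The intervals $J_0,\dots,J_d$ are disjoint. Assign $j$ to the interval nearest to $\hat\lambda_j$. By (2), the expected number of errors is at most $Cne^{-cM}$, and Markov's inequality finishes the proof.

(ii) *Lower bound.* Compare $d$ edges of weight $w_-$ with $d-1$ edges of weight $dw_-/(d-1)\le w_+$. The loads agree, so Corollary 2(a) applies to $n_d$.

*Upper bound for $d\le3$.* Estimate $n_0$ by counting the nodes with $\hat\lambda_j<w_-/2$, and estimate $n_1$ and $|E|$ as in Corollary 1. Then solve

$$n_2+n_3=n-n_0-n_1,\qquad2n_2+3n_3=|E|-n_1.$$

The expected error is at most $Cn\sqrt De^{-cM}$.

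*Upper bound for $d\ge4$.* For $1\le k\le d-2$ we have $\kappa<d/(d-2)\le(k+2)/k$. So there is a constant $\delta>0$ such that $J_k$ and $J_l$ are more than $2\delta$ apart whenever $k+2\le l\le d$.

Using a separate batch, let $k_j$ be the least $k\le d$ such that $\hat\lambda_j$ is within $\delta$ of $J_k$, or $0$ if there is none. If $|\hat\lambda_j-\lambda_j|\le\delta$, then $d_j\in\{k_j,k_j+1\}$. In that case, for every $k$,

$$\mathbf 1[d_j=k]=\mathbf 1[k_j=k]+b_{jk}(d_j-k_j),\qquad b_{jk}=\mathbf 1[k_j+1=k]-\mathbf 1[k_j=k].$$

Estimate $n_k$ by summing the right side over $j$, with $\sum_{i\ne j}U_{ij}$ in place of $d_j$. By (2) and Theorem 1 with $\phi_{ij}=b_{jk}$, the expected error is again at most $Cn\sqrt De^{-cM}$.

(iii) The upper bound is the exact recovery in Theorem 1. For the lower bound, put $\omega=w_-/(d-2)$. The weights $(d-2)\omega$, $(d-1)\omega$ and $d\omega$ all lie in $[w_-,w_+]$. Write $\langle q_1,q_2,q_3\rangle$ for a profile with $q_1,q_2,q_3$ edges of these respective weights. Define $\mu$ and $\mu'$ as follows.

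| Law | Profile | Degree | Probability |
|---|---|---|---|
| $\mu$ | $\langle d,0,0\rangle$ | $d$ | $1/(d-2)$ |
| $\mu$ | $\langle0,0,d-2\rangle$ | $d-2$ | $1/(d-2)$ |
| $\mu$ | $\langle1,d-2,0\rangle$ | $d-1$ | $(d-4)/(d-2)$ |
| $\mu'$ | $\langle2,d-4,1\rangle$ | $d-1$ | $1$ |

All four profiles have load $d(d-2)\omega$. Under both laws, the expected numbers of edges of the three weights are $2$, $d-4$ and $1$, and the expected number of zero entries is $1$. So the laws are 2-matched. Degree $d$ has probability $1/(d-2)$ under $\mu$ and probability zero under $\mu'$. Corollary 2(b) therefore applies to $n_d$. ∎

For $d=4$, the example compares an equal mixture of the profiles $(1,1,1,1)$ and $(2,2,0,0)$ with the single profile $(2,1,1,0)$, in units of $w_-$. It works even when $D=1$. The pair of profiles in (ii) also shows that Corollary 1 is tight for $|E|$ whenever $\kappa\ge d/(d-1)$ and $\epsilon\ge1/n$ is small.

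### B. General Node Statistics

**Theorem 4.** *Fix a continuous symmetric $f$ and a sufficiently small $\epsilon>0$. Uniformly in $D$, and with constants that may depend on $f$ and $\epsilon$, the sample complexity $m^*(F_f,\epsilon)$ is:*

*(i) $O(1)$ if $f$ is a function of the load;*

*(ii) $\Theta(\log 2D)$ if it is not, but $f$ has equal means under every pair of 2-matched laws;*

*(iii) $\Theta(\log n)$ otherwise.*

*Proof.* If $\kappa=1$, only case (i) occurs. Otherwise Corollary 2 gives the lower bounds in (ii) and (iii). We prove the upper bounds.

(i) Since $\mathcal W$ is compact, $f$ is a continuous function of the load. Extend this function continuously to $[0,dw_+]$ and evaluate it at each $\hat\lambda_j$. By (2) and uniform continuity, the expected error per node tends to zero as $M\to\infty$, uniformly in $G$.

(ii) Let $\mathcal A\subset C(\mathcal W)$ be the linear space of functions $\sum_{k=1}^dg(w_k,\lambda(\mathbf w))$, with $g$ continuous on $[0,dw_+]^2$. A finite signed measure that annihilates $\mathcal A$ has total mass zero, so it is a multiple of the difference of two probability laws. These laws are 2-matched, so the measure also annihilates $f$. By the Hahn–Banach and Riesz theorems, $f$ lies in the closure of $\mathcal A$.

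Choose $g$ that approximates $f$ in this sense to within $\epsilon/10$. Compute $\hat\lambda_j$ and $\hat w_{ij}$ from a separate batch, and output

$$\sum_jd\,g(0,\hat\lambda_j)+\sum_{i\ne j}\big[g(\hat w_{ij},\hat\lambda_j)-g(0,\hat\lambda_j)\big]U_{ij}.$$

By Theorem 1, replacing $U$ by $A$ changes this by at most $C\|g\|_\infty n\sqrt De^{-cM}$ in expectation. Only $O(n)$ terms then remain. By (2), replacing the estimates in them by the true values costs at most $\epsilon n/10$ once $M$ exceeds a constant. Thus $M=O(\log 2D)$ gives expected error at most $\epsilon n/3$.

(iii) Recover the graph by Theorem 1. Evaluate $f$ at the estimated edge weights, projected to $[w_-,w_+]$, and apply (2). ∎

## VI. Leaf Node Detection

In this section, we compare counting leaves with locating them. If $\kappa<2$, then $J_1$ is disjoint from every other $J_k$, so by (2) the loads locate the leaves with $Cne^{-cM}$ expected errors. We therefore assume that $\kappa\ge2$.

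Let $H$ be the binary entropy function, and put

$$p_*=2p_{min}-ap_{min}^2,\qquad I(q)=(1-a)\big[H(aq)-aH(q)\big],\qquad I_*=I(p_*).$$

An edge of probability $p_*$ has weight $2w_-$.

**Theorem 5.** *Let $\kappa\ge2$, fix $\eta\in(0,1)$, and let $m$ be the number of cascades.*

*(i) For some $\epsilon_0>0$, we have $m^*(n_1,\epsilon)=\Theta(\log(D/\epsilon))$ whenever $1/n\le\epsilon\le\epsilon_0$.*

*(ii) If $m\ge(1+\eta)(\log n)/I_*$, some estimator finds the set of leaves with $o(n)$ expected errors, uniformly over $\mathcal G_{n,d,n}$.*

*(iii) If $m\le(1-\eta)(\log n)/I_*$, every estimator of this set makes at least $(1/8-o(1))n$ expected errors on some network in $\mathcal G_{n,2,1}$.*

*(iv) If $m\le(2-\eta)(\log n)/I_*$, every graph estimator has expected edit distance at least $(1/4-o(1))n$ on some network in $\mathcal G_{n,2,1}$.*

*Proof.* Call a node with exactly two parents, both of weight $w_-$, a *fork*. It has the same load as a leaf of weight $2w_-$. So (i) follows from Corollaries 1 and 2(a).

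Let $Z_j=\min(t_j,2)$. If $j$ is a leaf with parent $i$ and edge probability $q$, then (1) shows that $X_i$ and $Z_j$ have mutual information $I(q)$. Differentiation shows that $I(q)$ is strictly increasing.

(ii) Put $I_0=I_*/(1+\eta/2)$. Choose $\delta\in(0,w_-/2)$ so that a leaf of weight $2w_--2\delta$ has mutual information greater than $I_0$. Declare $j$ a leaf if either of the following holds:

- $w_-/2\le\hat\lambda_j\le2w_--\delta$;
- some $i\ne j$ hits $j$, and the empirical mutual information of $(X_i,Z_j)$ is at least $I_0$.

The following statements hold with probability $1-o(1)$, uniformly in $G$ and $j$. A leaf of weight at most $2w_--2\delta$ passes the first test, by (2). A heavier leaf passes the second test with its parent, by the law of large numbers. A non-leaf has load $0$ or at least $2w_-$, so it fails the first test. By (4), none of its parents hits it.

It remains to exclude non-parents $i$, for which $X_i$ and $Z_j$ are independent. We use the method of types [16]. On six symbols there are at most $(m+1)^6$ empirical laws $\hat P$, and under a law $Q$ each occurs with probability at most $e^{-m\,\mathrm{KL}(\hat P\|Q)}$. When $Q$ is a product law, this divergence is at least the mutual information of $\hat P$. So some non-parent passes with probability at most $n(m+1)^6e^{-mI_0}=o(1)$.

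(iii) View a fork, or a leaf of weight $2w_-$, as a channel from the seed indicators of two sources to $Z_j$. The leaf ignores its second source. The two channels have the same output law.

The leaf channel has mutual information $I_*$, and the fork channel has at most $I_*$. To see this, let $r$ be the probability of a transmission to the fork given its two inputs. Then $\mathbb Er=ap_*$ and $0\le r\le2p_{min}-p_{min}^2\le p_*$. Concavity gives $H(r)\ge(r/p_*)H(p_*)$, so

$$(1-a)\big[H(ap_*)-\mathbb EH(r)\big]\le I_*.$$

For $m$ uses of either channel, let $\ell(\mathbf x,\mathbf z)=\mathbb P(\mathbf z\mid\mathbf x)/\mathbb P(\mathbf z)$. At the true input, $\log\ell$ has mean at most $mI_*$ and variance $O(m)$. By Chebyshev's inequality, for $s\in\{1,2\}$,

$$m\le(s-\eta)(\log n)/I_*\quad\Longrightarrow\quad\mathbb P(\ell>n^{s-\eta/2})=o(1).\tag{8}$$

Take $\lfloor n/4\rfloor$ children and $\lfloor3n/8\rfloor$ disjoint ordered pairs of sources. Assign children to pairs by a uniform injection. Independently make each child a fork or a leaf of weight $2w_-$, with equal probabilities.

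Fix a child $j$, and reveal the pairs and kinds of all other children. The data that remain relevant are the output $\mathbf z$ of $j$ and the inputs $\mathbf x_1,\dots,\mathbf x_N$ of the $N\ge n/8$ unrevealed pairs. Let $\mathbb Q$ be the law with the same marginals under which $\mathbf z$ is independent of these inputs. It is the same for both kinds of $j$.

For either kind, the likelihood ratio against $\mathbb Q$ is $\mathcal L=N^{-1}\sum_k\ell(\mathbf x_k,\mathbf z)$. Split each summand according to whether it exceeds $b=n^{1-\eta/2}$. Given $\mathbf z$, the summands are independent with mean one under $\mathbb Q$. The average of the small parts thus has conditional variance at most $b/N$. The average of the large parts has mean $\mathbb P(\ell>b)$. By (8),

$$\mathbb E_{\mathbb Q}|\mathcal L-1|\le\sqrt{b/N}+2\,\mathbb P(\ell>b)=o(1).$$

The two kinds are therefore at total variation distance $o(1)$, and each child is misclassified with probability at least $1/2-o(1)$. Summing over the children proves (iii).

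(iv) Take $\lfloor n/4\rfloor$ forks, whose parental sets are disjoint pairs chosen uniformly from the other nodes. Reveal the parents of every fork except $j$. Then $\mathcal V_j$ is uniform among $N'=\Omega(n^2)$ pairs.

Put $b=n^{2-\eta/2}$, and again let $\mathbb Q$ make $\mathbf z$ independent of the inputs. For any estimate $\hat{\mathcal V}_j$,

$$\mathbb P(\hat{\mathcal V}_j=\mathcal V_j)\le\mathbb P(\ell>b)+\frac b{N'}\sum_{S}\mathbb Q(\hat{\mathcal V}_j=S)\le\mathbb P(\ell>b)+\frac b{N'}=o(1),$$

where $S$ ranges over the candidate pairs and the last step uses (8). Each wrong parental set adds at least one to the edit distance. ∎

## VII. Performance Comparison Discussion

(i) **Degree distribution and leaves.** At fixed accuracy and bounded out-degree, the saving announced in [1] for the degree distribution is a factor of order $\log n$ in the first two regimes of Theorem 3. In the third regime it is at most a constant factor. For locating leaves with $\kappa\ge2$, the saving over recovery to edit distance $o(n)$ is asymptotically at least a factor of two and at most a constant factor.

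(ii) **The in-degree bound is necessary.** Formulas (3) and (6) of [1] assert exact recovery from $O(\log n)$ cascades with no dependence on degree. No estimator achieves this. Consider a node with $d$ parents, each a source with an edge of probability $p_{max}$, and delete one edge. Under the natural coupling, a cascade changes only if none of the other $d-1$ parents is a seed with a successful coin. Success probability $2/3$ on both graphs therefore requires

$$m\ge\tfrac13(1-ap_{max})^{-(d-1)},$$

which is exponential in $n$ when $d=n-1$. None of our proofs relies on the bounds of [1].

(iii) **Edit distance.** Section VI of [1] proposes to save cascades by tolerating some edit distance. For $\kappa\ge2$, Theorem 5(iv) shows that even expected distance $n/5$ needs order $\log n$ cascades. By contrast, the distance to a proposed graph can be measured to within $\epsilon n$ from $O(\log(D/\epsilon))$ fresh cascades.

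## VIII. Related Work

Many works aim to recover the edges. Netrapalli and Sanghavi [2] showed that $O(d^2\log n)$ infections of a node suffice under correlation decay, and gave an $\Omega(d\log n)$ lower bound. Chen *et al.* [6] estimated edge probabilities from the first step of cascades with independent seeds, and the estimates in (2) follow that idea. Our work differs in that the target is a summary of the graph, to which lower bounds for recovery do not apply.

The closest works learn degree information without the edges, in continuous-time models with one source. Abrahao *et al.* [3] estimated the degree distribution from $O(n)$ traces. Mossel and Sridhar [4] asked what a constant number of cascades can reveal. They and Brandenberger *et al.* [5] showed that a few vertices of degree $n^\alpha$ in an otherwise low-degree graph can be found from constantly many cascades when $\alpha>1/2$, while $\Omega(\log n/\log\log n)$ are needed when $\alpha<1/2$. In contrast, our transitions occur at bounded degree and are caused by unknown edge probabilities. We know of no earlier matching bounds for the degree distribution in the present model.

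That many pairwise correlations can be detected together before any one can be located is known from testing unlabeled databases [7]–[9]. Those works test for a hidden perfect matching with a known joint law. Theorem 1 estimates arbitrary bounded linear functions of a graph with unknown edge strengths and overlapping neighborhoods. Gangrade *et al.* [10] studied tests for structural change in Ising models, including tolerant tests on trees. Thresholds of the form $(\log n)/I$ also arise in database matching [17].

Several of our tools are borrowed. Subtracting the expected number of false discoveries is standard in multiple testing [11]. Comparing histograms through matched moments follows Valiant and Valiant [12]. Formula (7) is Lindeberg's replacement method, and Lemma 1 is a form of the Mineka coupling bound [13]. The duality between matched priors and approximation appears in [14], and the truncation in Theorem 5(iii) is the soft covering argument of channel resolvability [15].

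## IX. Conclusions and Future Work

For directed networks of bounded in-degree and fixed cascade parameters, estimating the degree distribution at small fixed accuracy takes $O(1)$, $\Theta(\log 2D)$ or $\Theta(\log n)$ cascades. The transitions occur at $\kappa=d/(d-1)$ and, for $d\ge4$, at $\kappa=d/(d-2)$. For $\kappa\ge2$, we also found the order of the cost of counting leaves and the sharp threshold for locating them.

Three questions remain open. The first is to find the leading constants in Theorem 3, where our upper bounds grow exponentially in $d$ at fixed $p_{init}$. The second is the case of undirected networks, to which our upper bounds apply but our hard ensembles do not. The third is the case of a vanishing seeding probability.
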